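\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks
\usepackage{enumitem}
\usepackage{a4wide}
\usepackage{cite}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\1}{{\mathbf{1}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\Ex}{{\mathbf{E}}}
\newcommand{\Pb}{{\mathbf{P}}}
\newcommand{\cN}{{\mathcal{N}}}

\begin{document}
\title{On the accuracy of limit laws in misspecified cusp-type change-point models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The arrival time of a Poissonian signal with a cusp-type front of order
$\kappa$ is estimated from $n$ independent observations whose real intensity
lies outside the model. For $\kappa<1/2$ and a misspecified signal level, the
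normalized pseudo MLE is known to converge to the maximizer of a fractional
Brownian motion with parabolic drift. For a general class of real intensities,
we find the next term in the expansions of its distribution function and of
its absolute moments. For a misspecified level this term never vanishes, and
the Kolmogorov distance to the limit law has the exact order
$n^{-\min(\kappa,1-2\kappa)/(3-2\kappa)}$, with an additional factor $\ln n$ at
$\kappa=1/3$. The open case $\kappa=1/2$ is solved too: the estimator is
asymptotically normal, with an error of order $\sqrt{\ln n/n}$.
\end{abstract}

\section{Introduction}

When a likelihood is built on a wrong model, its maximizer (the pseudo MLE)
approaches the point where the Kullback-Leibler divergence from the real model
is smallest. In smooth problems the fluctuations around this point are
Gaussian, with the ``sandwich'' variance of Huber~\cite{Hub67}. In singular
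problems misspecification can change the rate of convergence and the type of
the limit law. For models with a jump, see~\cite{CKT18,DK01,SBK16}.

We study cusp-type models, where the signal grows like $(t-\vartheta)^\kappa$
after its arrival at time~$\vartheta$. For $\kappa\leq1/2$ their Fisher
information is infinite. The correctly specified case goes back to Prakasa
Rao~\cite{PR68} and to Ibragimov and Khasminskii~\cite{IH81}. Poisson
observations were treated by Dachian~\cite{D03}, and~\cite{DKKN18} is a survey.

The closest works are two papers of Chernoyarov, Dachian and Kutoyants.
In~\cite{CDK18} a cusp is fitted to a smooth signal in white Gaussian noise.
In~\cite{CDK22} the observations are Poisson processes, and the level of the
signal is misspecified. Theorem~1 of~\cite{CDK22} states that for
$\kappa\in(0,1/2)$ the pseudo MLE $\hat\vartheta_n$ and the Kullback-Leibler
minimizer $\hat\vartheta$ satisfy
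\begin{equation}
\label{old}
n^{\frac1{3-2\kappa}}\,b^{-1}\bigl(\hat\vartheta_n-\hat\vartheta\bigr)
\Longrightarrow \operatorname*{argmax}_{u\in\RR}\Bigl[W^H(u)-\frac{u^2}2\Bigr],
\end{equation}
together with the moments. Here $b$ is a constant and $W^H$ is a fractional
Brownian motion (fBm) with Hurst parameter $H=\kappa+1/2$. The case
$\kappa=1/2$ is left open there. Neither paper estimates the error of the
approximation~\eqref{old}, and we know of no later estimate. For the Brownian
analogue of this limit (Chernoff's law), Berry-Esseen bounds were obtained by
Han and Kato~\cite{HK22} in isotonic regression.

We strengthen the theorem of~\cite{CDK22} in three ways. First, \eqref{old} is
replaced by a two-term expansion, which gives the exact rate of convergence for
all parameter values allowed in~\cite{CDK22}. The second term changes its
nature at $\kappa=1/3$. Second, the case $\kappa=1/2$ is included. Third, the
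real intensity is no longer required to have the shape of the theoretical one.

The main step is to show that the law of the maximizer in~\eqref{old} is
differentiable with respect to the covariance of the process, even in
directions in which the Gaussian measures are mutually singular. Several of
our tools are borrowed. Strong approximation followed by a comparison of
maximizers is a standard device in monotone estimation (see,
e.g.,~\cite{DKL12}). The shift property of maximizers under parabolic drift was
exploited by Groeneboom~\cite{Gr89}. The trigonometric series for the fBm is
that of Ndaoud~\cite{Nd18}. Identities between the expected maximum and the
variance of its location appear in Janson~\cite{Ja13} and
Pimentel~\cite{Pi14}.

\section{Second-order behavior of the pseudo MLE}

Let $X_1,\ldots,X_n$ be independent Poisson processes on $[0,\tau]$ with
\emph{real} intensity $\lambda_*(\cdot)$. The \emph{theoretical} intensity is
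\[
\lambda(\vartheta,t)=S\,\psi(t-\vartheta)+\lambda_0,\qquad
\psi(x)=\min\bigl\{(x_+/\delta)^\kappa,1\bigr\},
\]
where $S,\lambda_0,\delta>0$, $\kappa\in(0,1/2]$, and $\vartheta$ runs over an
open interval $\Theta\subset(0,\tau-\delta)$. The pseudo MLE $\hat\vartheta_n$
is any measurable maximizer over $\overline\Theta$ of
\[
M_n(\vartheta)=\sum_{j=1}^n\int_0^\tau\ln\lambda(\vartheta,t)\,\dd X_j(t)
-n\int_0^\tau\lambda(\vartheta,t)\,\dd t .
\]
Put
\[
a=\frac{S}{\lambda_0\delta^\kappa},\qquad
\ell(x)=\ln\Bigl(1+\frac S{\lambda_0}\psi(x)\Bigr),\qquad
k(x)=\ell'(x)=\frac{a\kappa x^{\kappa-1}}{1+ax^\kappa}\,\1_{\{0<x<\delta\}}.
\]
Up to an additive constant, the Kullback-Leibler divergence is
$J(\vartheta)=-n^{-1}\Ex M_n(\vartheta)$, and
\begin{equation}
\label{J'}
J'(\vartheta)=\int_0^\delta k(x)\,\lambda_*(\vartheta+x)\,\dd x-S .
\end{equation}
We work under the following conditions.
\begin{enumerate}[label=(A\arabic*)]
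\item The function $J$ has a unique minimizer $\hat\vartheta$ on
  $\overline\Theta$, and $\hat\vartheta\in\Theta$.
\item For some $\hat J>0$ we have $J'(\hat\vartheta+r)=\hat Jr+O(r^2)$ as
  $r\to0$.
\item The function $\lambda_*$ has bounded variation, is bounded away from
  zero, and is Lipschitz in a neighborhood of $\hat\vartheta$.
\end{enumerate}
If $\lambda_*$ is of class $C^2$ near $\hat\vartheta$ and near
$\hat\vartheta+\delta$, then $J'$ is of class $C^2$ near $\hat\vartheta$, and
(A2) just says that $J''(\hat\vartheta)>0$. To see this, split $\lambda_*$ by a
partition of unity, and differentiate $\lambda_*$ near these two points and $k$
elsewhere.

Let $\hat\lambda=\lambda_*(\hat\vartheta)$ and $H=\kappa+1/2$. With $B$ and
$\Gamma$ denoting Euler's functions, set for $\kappa<1/2$
\begin{gather*}
\Gamma_\kappa^2=\int_\RR\bigl[(x-1)_+^\kappa-x_+^\kappa\bigr]^2\dd x
=\frac{\kappa\,B(\kappa,1-2\kappa)}{2\kappa+1},\\
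D_\kappa=\Gamma(2-3\kappa)\biggl[\frac{\Gamma(2\kappa)}{\Gamma(1-\kappa)}
+\frac{\Gamma(\kappa)}{\Gamma(1-2\kappa)}\biggr],
\end{gather*}
and set $\Gamma_{1/2}=1/2$ by convention. The normalized error and its
distribution function are defined by
\[
\varphi_n=\biggl(\frac{a^2\Gamma_\kappa^2\hat\lambda}{n\hat J^2}\biggr)^{\frac1{3-2\kappa}},
\qquad \hat u_n=\frac{\hat\vartheta_n-\hat\vartheta}{\varphi_n},\qquad
F_n(x)=\Pb(\hat u_n\leq x).
\]
For $\kappa<1/2$ this is the normalization in~\eqref{old}. Next, let
\[
\sigma(x)=\sqrt{\lambda_*(\hat\vartheta+x)/\hat\lambda},\qquad
g(x)=\frac{k(x)\,\sigma(x)}{a\kappa},
\]
where $\sigma$ is extended by constants to the whole line. The integral of
$g^2$ diverges at zero. For $\kappa>1/3$ its finite part is
\[
I=\int_0^\infty\bigl[g^2(x)-x^{2\kappa-2}\bigr]\dd x\quad(\kappa<1/2),\qquad
I=\int_0^\infty\Bigl[g^2(x)-\frac{\1_{\{x<1\}}}x\Bigr]\dd x\quad(\kappa=1/2).
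\]
For $\kappa<1/2$, put $\mu=\min(\kappa,1-2\kappa)$. The size of the second
term will be
\[
\varepsilon_n=\begin{cases}
-\dfrac{2a\kappa D_\kappa}{3(1-9\kappa^2)\Gamma_\kappa^2}\,\varphi_n^{\kappa},
 &0<\kappa<1/3,\\[2.5ex]
-\dfrac{2a}{9\Gamma_\kappa^2}\,\varphi_n^{1/3}\ln\dfrac1{\varphi_n},
 &\kappa=1/3,\\[2.5ex]
\dfrac{\kappa^2I}{\Gamma_\kappa^2}\,\varphi_n^{1-2\kappa},&1/3<\kappa<1/2 .
\end{cases}
\]
To describe its shape, let $H_1=H+\mu/2$, so that $H_1=1$ exactly when
$\kappa\geq1/3$. Take independent two-sided fBms $W^H$ and $W^{H_1}$, where
$W^1(u)=\zeta u$ with $\zeta\sim\cN(0,1)$. For $t\geq0$ let $F^{(t)}$ be the
distribution function of
\[
\eta_t=\operatorname*{argmax}_{u\in\RR}\Bigl[W^H(u)+\sqrt t\,W^{H_1}(u)-\frac{u^2}2\Bigr].
\]
(A continuous Gaussian process whose increments all have positive variance has
almost surely at most one maximizer~\cite[Lemma~2.6]{KP90}.) Thus $F=F^{(0)}$
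is the limit law in~\eqref{old}. We set
\begin{equation}
\label{Q}
Q(x)=\lim_{t\downarrow0}\frac{F^{(t)}(x)-F(x)}t,\qquad
q_p=-p\int_\RR\operatorname{sgn}(x)\,|x|^{p-1}Q(x)\,\dd x .
\end{equation}

Below, $\|\cdot\|$ is the supremum norm and $\Phi$ is the standard normal
distribution function. The letters $c$, $C$, $\gamma$ stand for positive
constants that depend only on the model and may change from line to line. The
sample size $n$ is always large enough.

\begin{theorem}
\label{T1}
Let the conditions \textup{(A1)--(A3)} hold.
\begin{enumerate}[label=\roman*)]
\item Let $\kappa<1/2$. Then the limit in~\eqref{Q} exists uniformly in $x$,
  $|Q(x)|\leq Ce^{-c|x|}$ and $q_2>0$. For $\kappa\geq1/3$ we have $Q=F''/2$
  and $q_2=1$. Moreover,
\begin{equation}
\label{main}
\bigl|F_n(x)-F(x)-\varepsilon_nQ(x)\bigr|\leq C\,r_n\,e^{-c|x|},\qquad x\in\RR,
\end{equation}
  where $r_n=\varphi_n^{\mu+\gamma}$ if $\kappa\ne1/3$ and
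  $r_n=\varphi_n^{1/3}$ if $\kappa=1/3$. For every $p>0$,
\begin{equation}
\label{mom}
\Ex|\hat u_n|^p=\Ex|\eta_0|^p+\varepsilon_nq_p+O(r_n).
\end{equation}
\item Let $\kappa=1/2$. There is an absolute constant $C_*\in\RR$ such that,
  with $s_n^2=\ln(1/\varphi_n)+I+C_*$,
\[
\sup_{x\in\RR}\bigl|F_n(x)-\Phi(x/s_n)\bigr|\leq\frac C{\ln^2n},\qquad
\Ex\,\hat u_n^2=s_n^2+O(n^{-\gamma}).
\]
  In particular, with convergence of all moments,
\[
\sqrt{\frac n{\ln n}}\,\bigl(\hat\vartheta_n-\hat\vartheta\bigr)\Longrightarrow
\cN\biggl(0,\frac{S^2\hat\lambda}{8\lambda_0^2\,\delta\,\hat J^2}\biggr).
\]
\end{enumerate}
\end{theorem}

The model of~\cite{CDK22} is the special case
\begin{equation}
\label{level}
\lambda_*(t)=(S+h)\,\psi(t-\vartheta_0)+\lambda_0,\qquad h\ne0,\qquad
(S+h+\lambda_0)\ln\Bigl(1+\frac S{\lambda_0}\Bigr)>S,
\end{equation}
with $[\vartheta_0-\delta,\vartheta_0+\delta]\subset\Theta$.

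\begin{corollary}
\label{C1}
The model~\eqref{level} satisfies \textup{(A1)--(A3)} for every
$\kappa\in(0,1/2]$. If $\kappa<1/2$, then $\varepsilon_n<0$ and
\[
\|F_n-F\|\sim|\varepsilon_n|\,\|Q\|\asymp\begin{cases}
n^{-\frac\kappa{3-2\kappa}},&0<\kappa<1/3,\\
n^{-1/7}\ln n,&\kappa=1/3,\\
n^{-\frac{1-2\kappa}{3-2\kappa}},&1/3<\kappa<1/2 .
\end{cases}
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{T1}]
We replace the random part of $M_n$ by a Gaussian process with stationary
increments, expand this process and the fBm in the same trigonometric system,
and differentiate with respect to the variances of the coefficients. We write
$\varphi$ for $\varphi_n$.

Say that a centered Gaussian process $G$ with $G(0)=0$ has \emph{kernel} $P$ on
an interval if
\[
\Ex\bigl(G(u)-G(u')\bigr)^2=\int_{u'}^u\!\int_{u'}^uP(|s-s'|)\,\dd s\,\dd s'
\]
there. The fBm $W^H$ has kernel $P_H(u)=H(2H-1)u^{2H-2}$; in particular
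$P_1=1$. The kernel that arises from our observations is
\[
K_n(u)=\frac{\kappa^2}{\Gamma_\kappa^2}\,\varphi^{1-2\kappa}K(\varphi u),
\qquad\text{where}\quad K(r)=\int_0^\infty g(x)\,g(x+r)\,\dd x .
\]

For $T\geq2$ and $P\in L^1(0,T)$, put $\omega_j=\pi j/T$ and
\[
v_0(P)=\frac1T\int_0^TP(u)\,\dd u,\qquad
v_j(P)=\frac2T\int_0^TP(u)\cos\omega_ju\,\dd u,\quad j\geq1 .
\]
Call $P$ \emph{admissible} if all these numbers are positive. To a bounded
nonnegative sequence $v$ we attach the continuous process with stationary
increments
\[
G_v(u)=\sqrt{v_0}\,\zeta_0u+\sum_{j\geq1}\frac{\sqrt{v_j}}{\omega_j}
\bigl[\zeta_j\sin\omega_ju+\zeta_j'(1-\cos\omega_ju)\bigr],\qquad u\in\RR,
\]
where $\zeta_j,\zeta_j'$ are independent standard normal variables. Integrating
the cosine series of $P$ twice term by term shows that $G_{v(P)}$ has kernel
$P$ on $[-T/2,T/2]$. For admissible $P$, let $F_T[P]$ be the distribution
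function of the maximizer of $G_{v(P)}(u)-u^2/2$ over~$\RR$.

Finally we choose a reference kernel $P_*$ and a norm for its perturbations. If
$\kappa<1/2$, let $P_*=P_H$ and $\nu=2\kappa-1$. If $\kappa=1/2$, let
$P_*(u)=\ln(T/u)$ and $\nu=1/2$. For $P$ locally Lipschitz on $(0,T]$, let
\[
\|P\|_T=\operatorname*{ess\,sup}_{0<u\leq T}\ u^{-\nu}\bigl(|P(u)|+u|P'(u)|\bigr).
\]
Section~3 contains the proofs of the next four statements.

\begin{lemma}
\label{L1}
Let $T=\ln^2n$. If $\kappa<1/2$, then
\[
K_n=P_H+\varepsilon_nP_{H_1}+\varphi^{1/3}\tilde P+R_n,\qquad
\|R_n\|_T\leq C\varphi^{\mu+\gamma},
\]
where $\tilde P=0$ for $\kappa\ne1/3$, and $\tilde P$ is a fixed linear
combination of $1$ and $\ln u$ for $\kappa=1/3$. If $\kappa=1/2$, then
\[
K_n=P_*+A_n+R_n,\qquad A_n=\ln\frac4{\varphi T}+I,\qquad
\|R_n\|_T\leq C\varphi^{1/2}.
\]
\end{lemma}

\begin{lemma}
\label{L2}
Let $T=\ln^2n$. Put $\chi_n=1$ if $\kappa<1/2$ and $\chi_n=\sqrt{\ln n}$ if
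$\kappa=1/2$. Then $\Pb(|\hat u_n|\geq x)\leq Ce^{-cx/\chi_n}$ for $x\geq0$,
the kernel $K_n$ is admissible, and
\[
\bigl\|F_n-F_T[K_n]\bigr\|\leq C\,T^4\,\varphi^{\frac{1-\kappa}{2-\kappa}} .
\]
\end{lemma}

\begin{lemma}
\label{L3}
For each $T\geq2$ there is a linear map $P\mapsto Q_T[P]$ into the bounded
functions on $\RR$, with $\|Q_T[P]\|\leq CT^2\|P\|_T$, having the following
property. If $\|P\|_T\leq c/T$, then $P_*+P$ is admissible and
\[
\bigl\|F_T[P_*+P]-F_T[P_*]-Q_T[P]\bigr\|\leq C\,T^2\,\|P\|_T^{1+\kappa/2}.
\]
\end{lemma}

\begin{lemma}
\label{L4}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item Let $\kappa<1/2$. Then $\|F_T[P_H]-F\|\leq Ce^{-cT}$. For
  $P\in\{P_{H_1},\tilde P\}$ there is a function $Q[P]$ such that
  $\|Q_T[P]-Q[P]\|\leq Ce^{-cT}$ and $|Q[P](x)|\leq Ce^{-c|x|}$.
\item Let $\kappa<1/2$. The limit in~\eqref{Q} exists uniformly and equals
  $Q[P_{H_1}]$, and $q_2>0$. If $H_1=1$, then $Q=F''/2$ and $q_2=1$.
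\item Let $\kappa=1/2$. The law $F_T[P_*]$ is symmetric, its variance is
  $\ln(T/4)+C_*+O(e^{-cT})$ with an absolute constant $C_*$, its fourth
  cumulant is bounded in $T$, and its sixth moment is at most $C\ln^3T$.
\end{enumerate}
\end{lemma}

Take $T=\ln^2n$, and first let $\kappa<1/2$. We have
$\|P_{H_1}\|_T+\|\tilde P\|_T\leq CT$. Also
\[
\frac{1-\kappa}{2-\kappa}>\frac{1-\kappa}2=\frac{\kappa+(1-2\kappa)}2\geq\mu .
\]
Apply Lemma~\ref{L3} to $P=K_n-P_H$. Together with the other three lemmas, it
shows that the function
\[
F_n-F-\varepsilon_nQ-\varphi^{1/3}Q[\tilde P]
\]
is uniformly $O(\varphi^{\mu+\gamma})$. By the tail bounds of Lemmas~\ref{L2}
and~\ref{L4} (the first of which passes to the limit $F$), its absolute value
is also at most $Ce^{-c|x|}$. A weighted geometric mean of the two bounds is
$C\varphi^{\mu+\gamma}e^{-c|x|}$, with smaller $\gamma$ and $c$. This
proves~\eqref{main}. Integration against $-p\operatorname{sgn}(x)|x|^{p-1}$
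gives~\eqref{mom}.

Now let $\kappa=1/2$. Adding a positive constant to a kernel convolves the law
of the maximizer with a normal law (see~\eqref{conv} below). So
Lemmas~\ref{L1}--\ref{L3} give
\[
\bigl\|F_n-F_T[P_*]*\cN(0,A_n)\bigr\|\leq Cn^{-\gamma},\qquad A_n\sim\tfrac12\ln n .
\]
Both laws have tails bounded by $Ce^{-c|x|/\chi_n}$, by Lemma~\ref{L2}
and~\eqref{tail} below. Hence their second moments differ by $O(n^{-\gamma})$,
and the second moment of the convolution is $s_n^2+O(e^{-cT})$.

Let $\xi$ have law $F_T[P_*]$, and let $\xi'$ be centered normal with the same
variance. Their moments of orders $1,2,3,5$ agree, and their fourth moments
differ by $O(1)$. Taylor's formula with a remainder of order six yields
\[
\biggl|\Ex\,\Phi\Bigl(\frac{x-\xi}{\sqrt{A_n}}\Bigr)
-\Ex\,\Phi\Bigl(\frac{x-\xi'}{\sqrt{A_n}}\Bigr)\biggr|
\leq\frac C{A_n^2}+\frac{C\ln^3T}{A_n^3}\leq\frac C{\ln^2n}.
\]
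The first expectation is the distribution function of the convolution, and the
second is $\Phi(x/s_n)+O(e^{-cT})$. The last assertion of the theorem follows
from $\varphi^2s_n^2\sim a^2\hat\lambda\ln n/(8\hat J^2n)$ and from the uniform
exponential tails of $\hat u_n/s_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
The inequality in~\eqref{level} forces $S+h>0$, so $J'$ is nondecreasing
by~\eqref{J'}. As in Proposition~1 of~\cite{CDK22}, but now also for
$\kappa=1/2$, we have
\begin{gather*}
J'(\vartheta_0-\delta)=\lambda_0\ell(\delta)-S<0,\qquad
J'(\vartheta_0+\delta)=(S+h+\lambda_0)\ell(\delta)-S>0,\\
J'(\vartheta_0)=h\int_0^\delta k(x)\psi(x)\,\dd x,\qquad
J''(\vartheta)=(S+h)\int_0^\delta k(x)\psi'(\vartheta-\vartheta_0+x)\,\dd x>0,
\end{gather*}
the last relation for $0<|\vartheta-\vartheta_0|<\delta$. So $\hat\vartheta$ is
unique, and $d=\vartheta_0-\hat\vartheta$ has the sign of $h$ and satisfies
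$0<|d|<\delta$. In particular $\lambda_*$ is smooth near $\hat\vartheta$ and
$\hat\vartheta+\delta$, and (A1)--(A3) hold.

Since $q_2>0$, the function $Q$ is not identically zero. It remains to show
that $I<0$ for $1/3<\kappa<1/2$. On $(0,\delta)$, write
\[
g^2(x)=\frac{x^{2\kappa-2}}{1+ax^\kappa}+\frac{k^2(x)f(x)}{a^2\kappa^2},
\qquad f(x)=\sigma^2(x)-1-ax^\kappa .
\]
The first term is less than $x^{2\kappa-2}$, so it suffices to check that
$\int_0^\delta k^2f\leq0$. If $h<0$, the subadditivity of $\psi$ on
$[0,\infty)$ gives $\sigma^2(x)\leq1+S\psi(x)/\lambda_0$, that is, $f\leq0$. If
$h>0$, then $\hat\lambda=\lambda_0$ and
\[
f(x)=ax^\kappa\bigl[(1+h/S)(1-d/x)_+^\kappa-1\bigr].
\]
The equation $J'(\hat\vartheta)=0$ reads $\int_0^\delta kf=0$. Thus $f$ changes
sign exactly once, from minus to plus, at some point $x_0$. As $k$ decreases,
$\int_0^\delta k^2f\leq k(x_0)\int_0^\delta kf=0$.
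\end{proof}

\section{Proofs of the lemmas}

Two propositions come first. One collects elementary facts about maximizers,
and the other estimates the coefficients $v_j$. By $[f]_U$ we denote the
H\"older seminorm of order $\kappa$ of a function $f$ on an interval $U$.

\begin{proposition}
\label{P1}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item Let $G$ be a continuous centered Gaussian process on an interval
  containing $0$, with $G(0)=0$ and
  $\Ex(G(u)-G(u'))^2\leq s^2|u-u'|^{1+\kappa}$ for $|u-u'|\leq1$. Then
  $\Pb([G]_U>sy)\leq Ce^{-cy^2}$ for $y>0$ and every subinterval $U$ of length
  at most one. For fixed $c_0>0$ and all $x\geq1$,
\[
\Pb\bigl(G(u)\geq c_0u^2\text{ for some }|u|\geq x\bigr)\leq Ce^{-cx^2/s^2}.
\]
\item Let $G$ be a continuous process on $\RR$ with stationary increments,
  $G(0)=0$ and $G(u)=o(u^2)$ at infinity. Let $\xi(z)$ be the smallest
  maximizer of $G(u)+zu-u^2/2$. Then $\xi(z)$ has the law of $\xi(0)+z$. If $G$
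  is centered, the expected maximum equals that for $z=0$ plus $z^2/2$.
\item In the setting of ii), let $\rho>0$, let an interval $U$ contain
  $\xi(\pm\rho)$, and let a function $Z$ satisfy $|Z(u)-Z(u')|<\rho|u-u'|$ for
  all $u,u'\in U$ with $|u-u'|>\rho$. Then every maximizer $y$ of
  $Y(u)=G(u)-u^2/2+Z(u)$ over $U$ satisfies
\[
\xi(-\rho)-\rho\leq y\leq\xi(\rho)+\rho .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
i) Since $\kappa<(1+\kappa)/2$, Kolmogorov's continuity theorem gives
$\Ex[G]_U\leq Cs$. Gaussian concentration then gives the first bound. For
$y\geq1$, the supremum of $|G|$ over $|u|\leq2y$ is bounded by a sum of at most
$6y$ such seminorms, so its sub-Gaussian norm is at most $Csy$. It therefore
reaches $c_0y^2$ with probability at most $Ce^{-cy^2/s^2}$. Sum this over
$y=2^mx$, $m\geq0$; the case $x<s$ is trivial.

ii) With $u=z+y$ we have
\[
G(u)+zu-u^2/2=\bigl[G(z+y)-G(z)-y^2/2\bigr]+G(z)+z^2/2,
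\]
and the law of the process in brackets does not depend on $z$.

iii) Let $\xi=\xi(\rho)$ and $y>\xi+\rho$. By the definition of $\xi$,
\[
Y(y)-Y(\xi)\leq-\rho(y-\xi)+Z(y)-Z(\xi)<0,
\]
so $y$ is not a maximizer. The other inequality is symmetric.
\end{proof}

Conditioning on $\zeta_0$ and using part ii), we see that $F_T[P]$ is the
convolution of some law with $\cN(0,v_0(P))$. So it is smooth, with bounded
derivatives. Adding a constant to $P$ changes only $v_0$. Hence
\begin{equation}
\label{conv}
\bigl\|F_T[P]'\bigr\|\leq v_0(P)^{-1/2},\qquad
F_T[P+A]=F_T[P]*\cN(0,A)\quad(A>0).
\end{equation}

\begin{proposition}
\label{P2}
Let $w_j=v_j(P_*)$. Uniformly in $T\geq2$ and $j\geq0$,
\[
w_j\asymp T^{2\kappa-1}(1+j)^{-2\kappa},\qquad
|v_j(P)|\leq CT^{1/2}\|P\|_T\,w_j .
\]
If $0\leq v_j\leq2w_j$ for all $j$, then for $x\geq1$
\begin{equation}
\label{tail}
\Pb\bigl(G_v(u)-u^2/2\text{ has a maximizer with }|u|\geq x\bigr)\leq
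\begin{cases}Ce^{-cx^2},&\kappa<1/2,\\ Ce^{-cx^2/\ln T},&\kappa=1/2.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
For $j=0$ we have $w_0=HT^{2\kappa-1}$ and $|v_0(P)|\leq CT^\nu\|P\|_T$. For
$j\geq1$, integration by parts gives
\[
v_j(P)=-\frac2{T\omega_j}\int_0^TP'(u)\sin\omega_ju\,\dd u .
\]
For all $\kappa\leq1/2$, the function $-P_*'$ is a positive multiple of
$u^{2\kappa-2}$. So
\[
w_j=CT^{-1}\omega_j^{-2\kappa}\int_0^{\pi j}y^{2\kappa-2}\sin y\,\dd y .
\]
The last integral is a partial sum of an alternating series with decreasing
terms. It lies between its values for $j=2$ and $j=1$, which are positive. The
bound on $v_j(P)$ follows from
$\int_0^\infty u^{2\kappa-2}|\sin\omega u|\,\dd u=C\omega^{1-2\kappa}$ if
$\kappa<1/2$, and from $\int_0^Tu^{-1/2}\dd u=2T^{1/2}$ if $\kappa=1/2$.

For $0<|u|\leq1$, splitting the sum at $j=T/|u|$ gives
\[
\Ex\,G_v(u)^2\leq Cu^2+C\sum_{j\geq1}w_j\min\Bigl(u^2,\frac{T^2}{j^2}\Bigr)\leq
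\begin{cases}C|u|^{1+2\kappa},&\kappa<1/2,\\ Cu^2\ln(T/|u|),&\kappa=1/2.\end{cases}
\]
So Proposition~\ref{P1}\,i) applies with $s^2=C$ or $s^2=C\ln T$, respectively.
Every maximizer satisfies $G_v(u)\geq u^2/2$, and~\eqref{tail} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L1}]
Fix $r_0<\delta/4$ such that $\sigma$ is Lipschitz on $[-4r_0,4r_0]$. Let $g_1$
be $g$ multiplied by a smooth function equal to $1$ on $[0,2r_0]$ and to $0$ on
$[3r_0,\infty)$. For $0<r\leq r_0$, the difference
$K(r)-\int g_1(x)g_1(x+r)\,\dd x$ involves only the values of $g$ and $g_1$ on
$[r_0,\infty)$. It is a sum of correlations of compactly supported functions of
bounded variation, and hence it is Lipschitz in $r$. So, almost everywhere,
\[
K'(r)=\int_0^\infty g_1(x)\,g_1'(x+r)\,\dd x+O(1).
\]
As $\sigma(0)=1$ and $2\kappa\leq1$, on $(0,3r_0]$ we have
\[
g_1(x)=x^{\kappa-1}\bigl(1-ax^\kappa+O(x^{2\kappa})\bigr),\qquad
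g_1'(y)=y^{\kappa-2}\bigl(\kappa-1+a(1-2\kappa)y^\kappa+O(y^{2\kappa})\bigr).
\]
Consequently, for $0<x<y$,
\begin{align*}
g_1(x)g_1'(y)&=-(1-\kappa)x^{\kappa-1}y^{\kappa-2}\\*
&\quad+a\bigl[(1-\kappa)x^{2\kappa-1}y^{\kappa-2}
+(1-2\kappa)x^{\kappa-1}y^{2\kappa-2}\bigr]+O(x^{\kappa-1}y^{3\kappa-2}).
\end{align*}
This also holds for $y>3r_0$, where the left side vanishes and the remainder
dominates the explicit terms. We put $y=x+r$ and use
$\int_0^\infty x^{p-1}(x+r)^{-q}\dd x=B(p,q-p)\,r^{p-q}$. For $\kappa<1/2$,
with $B_\kappa=B(\kappa,1-2\kappa)$, we get
\[
K'(r)=-(1-2\kappa)B_\kappa r^{2\kappa-2}+aD_\kappa r^{3\kappa-2}+O(r^{4\kappa-2}).
\]
For $\kappa=1/2$ we keep only the first term of the product, with remainder
$O(x^{-1/2}y^{-1})$, and get $K'(r)=-1/r+O(r^{-1/2})$.

Now integrate in $r$, noting that $D_{1/3}=2$. Write $O_1(r^p)$ for a function
$R$ with $|R(r)|+r|R'(r)|\leq Cr^p$. Then
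\[
K(r)=\begin{cases}
B_\kappa r^{2\kappa-1}-\frac{aD_\kappa}{1-3\kappa}\,r^{3\kappa-1}
 +O_1(r^{3\kappa-1+\gamma}),&\kappa<1/3,\\
B_\kappa r^{-1/3}+2a\ln r+\mathrm{const}+O_1(r^{1/3}),&\kappa=1/3,\\
B_\kappa r^{2\kappa-1}+I+O_1(r^{3\kappa-1}),&1/3<\kappa<1/2,\\
\ln(4/r)+I+O_1(r^{1/2}),&\kappa=1/2 .
\end{cases}
\]
The constants of integration in the last two lines are found as follows. For
$1/3<\kappa<1/2$,
\[
K(r)-B_\kappa r^{2\kappa-1}
=\int_0^\infty\bigl[g(x)g(x+r)-x^{\kappa-1}(x+r)^{\kappa-1}\bigr]\dd x
\longrightarrow I\qquad(r\to0),
\]
because the integrand is dominated by $C\min(x^{3\kappa-2},x^{2\kappa-2})$. For
$\kappa=1/2$ we subtract instead $\int_0^1(x(x+r))^{-1/2}\dd x=\ln(4/r)+o(1)$.

It remains to substitute $r=\varphi u$. We use
$\kappa^2B_\kappa/\Gamma_\kappa^2=H(2H-1)$ and, for $\kappa<1/3$,
$H_1(2H_1-1)=3\kappa(1+3\kappa)/2$. For $\kappa<1/2$ the remainders are
$O_1(r^{2\kappa-1+\mu+\gamma})$, so $\|R_n\|_T\leq C(\varphi T)^{\mu+\gamma}$,
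and the power of $T$ is absorbed by decreasing $\gamma$. For $\kappa=1/2$ we
get $\|R_n\|_T\leq C\varphi^{1/2}$ directly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
We use the Koml\'os-Major-Tusn\'ady theorem in the following form
(\cite{KMT76}; see~\cite[Section~7.5]{EK86}). A unit rate Poisson process $\Pi$
can be coupled with a Wiener process $\widetilde W$ so that, for all $y\geq1$
and $x>0$,
\[
\Pb\Bigl(\sup_{s\leq y}\bigl|\Pi(s)-s-\widetilde W(s)\bigr|>C\ln y+x\Bigr)\leq Ce^{-cx}.
\]
After a time change and an enlargement of the probability space, this gives a
Wiener process $W$ such that
\[
\sum_{j=1}^nX_j(t)=n\int_0^t\lambda_*(s)\,\dd s
+\sqrt n\int_0^t\sqrt{\lambda_*(s)}\,\dd W(s)+\Xi(t),\qquad
\Pb\bigl(\|\Xi\|>C\ln n+x\bigr)\leq Ce^{-cx}.
\]
By the definition of $\varphi$ we have
$n\hat J\varphi^2=a\Gamma_\kappa(n\hat\lambda)^{1/2}\varphi^H=C\varphi^{2\kappa-1}$.
Moving the origin of time to $\hat\vartheta$, we can therefore write
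\[
Y_n(u)=\frac{M_n(\hat\vartheta+\varphi u)-M_n(\hat\vartheta)}{n\hat J\varphi^2}
=V_n(u)-J_n(u)+E_n(u),
\]
where $E_n$ is the contribution of $\Xi$ and
\[
V_n(u)=-\frac1{a\Gamma_\kappa\varphi^H}\int\biggl[\int_0^{\varphi u}k(t-s)\,\sigma(t)\,\dd s\biggr]\dd W(t),
\qquad J_n(u)=\frac{J(\hat\vartheta+\varphi u)-J(\hat\vartheta)}{\hat J\varphi^2}.
\]

\emph{Estimates of the three terms.} Since $k$ is nonincreasing on
$(0,\infty)$, for $r>0$ we have
$\int_\RR|k(x+r)-k(x)|\,\dd x=2\ell(r)\leq2ar^\kappa$. The differences
$\ell(t-\vartheta)-\ell(t-\vartheta')$ vanish at both ends of the observation
interval, so integration by parts gives
\begin{equation}
\label{En}
|E_n(u)-E_n(u')|\leq C\varphi^{1-\kappa}\,\|\Xi\|\,|u-u'|^\kappa .
\end{equation}
Next, $\ell(x+r)-\ell(x)$ vanishes outside $(-r,\delta)$, is at most
$ar^\kappa$, and is at most $Crx^{\kappa-1}$ for $x>0$. The integral of its
square is thus at most $Cr^{2H}$ if $\kappa<1/2$, and at most $Cr^2\ln(2+1/r)$
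if $\kappa=1/2$. Hence, for $|u-u'|\leq1$,
\begin{equation}
\label{Vn}
\varphi^{-2H}\int_\RR\biggl[\int_{\varphi u'}^{\varphi u}k(t-s)\,\dd s\biggr]^2\dd t
\leq C\chi_n^2\,|u-u'|^{1+\kappa},
\end{equation}
and Proposition~\ref{P1}\,i) applies to $V_n$ with $s=C\chi_n$. Finally, (A1),
(A2) and compactness give $J_n(u)\geq2c_0u^2$ for some $c_0>0$.

\emph{The tail bound.} We have $Y_n(\hat u_n)\geq0$. So if
$|\hat u_n|\geq x\geq1$, then either $V_n(u)\geq c_0u^2$ for some $|u|\geq x$,
or $\|\Xi\|\geq c\varphi^{\kappa-1}x$. The probabilities of these events are at
most $Ce^{-cx^2/\chi_n^2}$ and $Ce^{-cx}$. This proves the first assertion.

\emph{Passage to stationary increments.} Let $U=[-T/2,T/2]$. Define
$\widetilde V_n$ on $U$ by the same formula as $V_n$, but with $\sigma(t)$
replaced by $\sigma(t-s)$. The inner integrand becomes $a\kappa\,g(t-s)$, so
$\widetilde V_n$ has kernel $K_n$. Let $u,u'\in U$ with $|u-u'|\leq1$. The
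increment of $V_n-\widetilde V_n$ between these points is, up to a constant
factor, the Wiener integral of
\[
t\longmapsto\varphi^{-H}\int_{\varphi u'}^{\varphi u}k(t-s)\bigl[\sigma(t)-\sigma(t-s)\bigr]\dd s .
\]
For $|t|\leq r_0$ the bracket is $O(\varphi T)$. As $k\geq0$, by~\eqref{Vn}
this part has $L^2$ norm at most $C\varphi T\chi_n|u-u'|^{(1+\kappa)/2}$. For
$|t|>r_0$ the factor $k(t-s)$ is bounded, and
$\int[\sigma(t)-\sigma(t-s)]^2\dd t\leq C|s|$ because $\sigma$ has bounded
variation. By Minkowski's inequality this part has norm at most
$C\varphi^{1-H}(\varphi T)^{1/2}|u-u'|$. So Proposition~\ref{P1}\,i) applies to
$V_n-\widetilde V_n$ with $s=C\varphi^{1-\kappa}T$. Taking $y=T$ there and
covering $U$ by unit intervals, we get
$[V_n-\widetilde V_n]_U\leq C\varphi^{1-\kappa}T^3$ outside an event of
probability $Ce^{-cT}$.

By (A2), $|J_n'(u)-u|\leq C\varphi T^2$ on $U$. Also
$\Pb(\|\Xi\|>T)\leq Ce^{-cT}$. In view of~\eqref{En}, the function
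$Z(u)=Y_n(u)-\widetilde V_n(u)+u^2/2$ therefore satisfies
\begin{equation}
\label{Z}
[Z]_U\leq C\varphi^{1-\kappa}T^3
\end{equation}
outside an event of probability $Ce^{-cT}$.

\emph{Comparison of maximizers.} Let $v=v(K_n)$. By Lemma~\ref{L1} and
Proposition~\ref{P2} we have $w_j/2\leq v_j\leq2w_j$, except that for
$\kappa=1/2$ the term $A_n$ is added to $v_0$. So $K_n$ is admissible and
$v_0\geq c/T$. The processes $G_v$ and $\widetilde V_n$ have the same law on
$U$, and after another enlargement of the space we may assume that they
coincide there.

Take $\rho=T^3\varphi^{(1-\kappa)/(2-\kappa)}$. Then
$\varphi^{1-\kappa}T^3=o(\rho^{2-\kappa})$, so~\eqref{Z} implies the condition
on $Z$ in Proposition~\ref{P1}\,iii). By the tail bound, \eqref{conv}
and~\eqref{tail}, the points $\hat u_n$ and $\xi(\pm\rho)$ lie in $U$ outside
an event of probability $C/n$. Parts ii) and iii) of Proposition~\ref{P1} now
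give
\[
F_T[K_n](x-2\rho)-C/n\leq F_n(x)\leq F_T[K_n](x+2\rho)+C/n .
\]
By~\eqref{conv} the density of $F_T[K_n]$ is at most $CT^{1/2}$, and the lemma
follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
Fix $x$. For a real sequence $e=(e_j)_{j\geq0}$ with $\|e\|\leq1/2$, let
$\Psi(e)$ be the probability that the maximizer of $G_v(u)-u^2/2$ with
$v_j=w_j(1+e_j)$ does not exceed $x$. We will find a linear functional $L$ such
that, uniformly in $x$,
\begin{equation}
\label{diff}
|L(e)|\leq CT\|e\|,\qquad|\Psi(e)-\Psi(0)-L(e)|\leq CT\|e\|^{1+\kappa/2}.
\end{equation}
The lemma then follows from Proposition~\ref{P2} on taking $e_j=v_j(P)/w_j$ and
$Q_T[P](x)=L(e)$.

\emph{High frequencies.} Let $R\geq1$ be an integer. Suppose that
$\|e\|,\|e'\|\leq1/2$, that $e_j=e_j'$ for $j<R$, and that
$\|e-e'\|\leq R^{-1/2}$. We claim that
\begin{equation}
\label{high}
|\Psi(e)-\Psi(e')|\leq CT\,R^{-1/2-\kappa/3}.
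\end{equation}
Build both processes from the same normal variables. Up to an additive random
constant, their difference is
\[
Z(u)=\sum_{j\geq R}d_j\bigl(\zeta_j\sin\omega_ju-\zeta_j'\cos\omega_ju\bigr),
\qquad|d_j|\leq CTR^{-1/2}j^{-1-\kappa}.
\]
At each point, the block $N\leq j<2N$ of this sum is normal with standard
deviation at most $CTR^{-1/2}N^{-1/2-\kappa}$. Let $p=6/\kappa$. By Nikolskii's
inequality, the supremum of a trigonometric polynomial of degree less than $2N$
is at most $CN^{1/p}$ times its $L^p$ mean over a period. Summing over
$N=2^mR$, $m\geq0$, we obtain
\[
\bigl(\Ex\|Z\|^p\bigr)^{1/p}\leq CTR^{-1-\kappa+1/p}.
\]
Put $\rho=T^{1/2}R^{-1/2-\kappa/3}$. Markov's inequality gives
$\Pb(2\|Z\|>\rho^2)\leq CR^{1-p\kappa/3}=C/R$. Outside this event,
Proposition~\ref{P1}\,iii) applies with $U=\RR$. With part ii) and the density
bound in~\eqref{conv}, it gives $|\Psi(e)-\Psi(e')|\leq CT^{1/2}\rho+C/R$.
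This proves~\eqref{high}.

\emph{Low frequencies.} Now let $\|e\|=1$. Let $e^R$ be the sequence
$e_j\1_{\{j<R\}}$, and put $f_R(t)=\Psi(te^R)$. We claim that for every
$m\geq0$
\begin{equation}
\label{low}
\bigl|f_R^{(m)}(t)\bigr|\leq C_mR^{m/2},\qquad0\leq t\leq1/2 .
\end{equation}
Condition on the $2R-1$ coefficients with $j<R$. Then $f_R(t)$ becomes the
integral of a fixed $[0,1]$-valued function against a product of $2R-1$
centered normal densities with variances $1+te_j$. For complex $y$ with
$\operatorname{Re}y>0$,
\[
\int_\RR\bigl|(2\pi y)^{-1/2}\exp(-s^2/2y)\bigr|\,\dd s
=\bigl(1+(\operatorname{Im}y/\operatorname{Re}y)^2\bigr)^{1/4}.
\]
So $f_R$ extends holomorphically to the disc $|z|<3/4$, where
$|f_R(z)|\leq\exp\{8R(\operatorname{Im}z)^2\}$. Cauchy's estimate on the circle
of radius $R^{-1/2}/5$ around $t$ gives~\eqref{low}.

\emph{Interpolation.} Let $\Delta_R=f_{2R}-f_R$, so that $\Delta_R(0)=0$.
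Consider $\phi(s)=\Delta_R(sR^{-1/2}/2)$ on $[0,1]$. By~\eqref{high}
and~\eqref{low},
\[
\|\phi\|\leq\min\bigl(1,CTR^{-1/2-\kappa/3}\bigr),\qquad\|\phi^{(m)}\|\leq C_m .
\]
The Landau-Kolmogorov inequality on $[0,1]$ states that
\[
\|\phi^{(i)}\|\leq C_m\|\phi\|^{1-i/m}\bigl(\|\phi\|+\|\phi^{(m)}\|\bigr)^{i/m},
\qquad0<i<m .
\]
Choose $m$ such that $(1/2+\kappa/3)(1-2/m)\geq1/2+\kappa/4$. Then
$\|\phi'\|+\|\phi''\|\leq CTR^{-1/2-\kappa/4}$, and hence
\begin{equation}
\label{dyadic}
|\Delta_R'(0)|\leq CTR^{-\kappa/4},\qquad
|\Delta_R''(t)|\leq CTR^{1/2-\kappa/4}\quad\text{for }0\leq t\leq R^{-1/2}/2 .
\end{equation}

\emph{Summation.} From now on $R$ runs over $1,2,4,\ldots$ By~\eqref{dyadic},
the limit
\[
L(e)=\lim_{R\to\infty}f_R'(0)=f_1'(0)+\sum_R\Delta_R'(0)
\]
exists, and $|L(e)|\leq CT$. Each $f_R'(0)$ is a directional derivative of a
smooth function of finitely many variances, so it is linear in $e$. Thus the
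same limit defines a linear functional on all bounded sequences.

Given $0<t\leq1/2$, let $R_t$ be the largest $R$ with $t\leq R^{-1/2}/2$, so
that $R_t\asymp t^{-2}$. By~\eqref{high},
\[
\Psi(te)=f_1(t)+\sum_{R<R_t}\Delta_R(t)+O\bigl(TR_t^{-1/2-\kappa/3}\bigr).
\]
Apply Taylor's formula to each term, using~\eqref{low} for $f_1$
and~\eqref{dyadic} for $\Delta_R$. We get
\[
|\Psi(te)-\Psi(0)-tL(e)|\leq
CT\bigl(t^2R_t^{1/2-\kappa/4}+tR_t^{-\kappa/4}+R_t^{-1/2-\kappa/3}\bigr)
\leq CTt^{1+\kappa/2},
\]
which is~\eqref{diff}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
It suffices to consider large $T$. We repeatedly use the following
\emph{localization}. Suppose that two processes $G$ have the same kernel on
$[-T/2,T/2]$. Then the distribution functions of the maximizers of
$G(u)-u^2/2$ differ by at most the sum of the probabilities that these
maximizers leave the interval. Such probabilities are bounded by~\eqref{tail}.
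For $\eta_t$ with $t\leq1$, Proposition~\ref{P1}\,i) gives
$\Pb(|\eta_t|\geq x)\leq Ce^{-cx^2}$.

i) The first bound follows directly by localization. Let $T\leq T'\leq2T$ and
$t=e^{-T}$. By localization, $\|F_T[P_H+sP]-F_{T'}[P_H+sP]\|\leq Ce^{-cT^2}$
for $s\in\{0,t\}$. Since $\|P\|_{T'}\leq CT$, Lemma~\ref{L3} gives
\[
\bigl\|Q_T[P]-Q_{T'}[P]\bigr\|\leq Ct^{-1}e^{-cT^2}+CT^4t^{\kappa/2}\leq Ce^{-cT}.
\]
So $Q_T[P]$ converges at the stated rate. Now take $T=|x|$ and again
$t=e^{-T}$. By~\eqref{tail}, the functions $F_T[P_H+tP]$ and $F_T[P_H]$ differ
at $x$ by at most $Ce^{-cT^2}$. The same computation then gives
$|Q_T[P](x)|\leq Ce^{-cT}$, and hence $|Q[P](x)|\leq Ce^{-c|x|}$.

ii) The process $W^H+\sqrt t\,W^{H_1}$ has kernel $P_H+tP_{H_1}$. Localization
with $T=\ln^2(1/t)$, Lemma~\ref{L3} and part i) give, for small $t$,
\[
\bigl\|F^{(t)}-F-tQ[P_{H_1}]\bigr\|\leq Ct^{1+\kappa/3}.
\]
So $Q=Q[P_{H_1}]$. The function inside the norm is also $O(e^{-c|x|})$, whence
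\begin{equation}
\label{eta}
\Ex\eta_t^2-\Ex\eta_0^2=tq_2+O(t^{1+\kappa/4}).
\end{equation}

If $H_1=1$, then $F^{(t)}=F*\cN(0,t)$ by Proposition~\ref{P1}\,ii), so $q_2=1$.
By~\eqref{conv} and the heat equation, $Q_T[1]=F_T[P_H]''/2$. Thus
$F_T[P_H]\to F$ and $F_T[P_H]''\to2Q$ uniformly. It follows that $F$ is of
class $C^2$ and $Q=F''/2$.

Let now $H_1<1$. To prove that $q_2>0$, put $\alpha=H/(2-H)$ and
\[
m(t,y)=\Ex\max_u\bigl[W^H(u)+\sqrt t\,W^{H_1}(u)-yu^2/2\bigr],\qquad m(t)=m(t,1).
\]
By self-similarity, $m(t,y)=y^{-\alpha}\,m\bigl(ty^{-\mu/(2-H)}\bigr)$. By
Jensen's inequality, $m(t)$ is nondecreasing. Evaluating the process at
$\eta_t$ for a lower bound, we obtain
\[
m(t)-\frac{y-1}2\,\Ex\eta_t^2\leq m(t,y)\leq y^{-\alpha}m(t).
\]
This holds for $y>1$, and for all $y>0$ when $t=0$. Letting $y\to1$ gives
$\Ex\eta_t^2\geq2\alpha\,m(t)$, with equality for $t=0$. Therefore
\begin{equation}
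\label{etam}
\Ex\eta_t^2-\Ex\eta_0^2\geq2\alpha\bigl(m(t)-m(0)\bigr).
\end{equation}
The kernel $P_{H_1}$ is admissible, by Proposition~\ref{P2} with $H_1$ in place
of $H$. So on $[-T/2,T/2]$ the process $W^{H_1}$ has the law of
$\sqrt{v_0}\,\zeta_0u$ plus an independent centered process, where
$v_0=H_1T^{2H_1-2}\geq1/(2T)$. Hence, for $t\leq1$,
\[
m(t)\geq\Ex\max_{|u|\leq T/2}\bigl[W^H(u)+\sqrt{tv_0}\,\zeta_0u-u^2/2\bigr]
\geq m(0)+\frac{tv_0}2-Ce^{-cT^2}.
\]
The first inequality is Jensen's. For the second, the maximum over the whole
line has mean $m(0)+tv_0/2$ by Proposition~\ref{P1}\,ii). By
Proposition~\ref{P1}\,i) it has a bounded second moment, and it differs from
the (nonnegative) restricted maximum with probability at most $Ce^{-cT^2}$. The
Cauchy-Schwarz inequality then bounds the difference of the means.

With $T=\ln(1/t)$ we get $m(t)-m(0)\geq ct/\ln(1/t)$ for small $t$.
By~\eqref{eta} and~\eqref{etam}, $q_2\geq c/\ln(1/t)-Ct^{\kappa/4}$, and the
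right side is positive for small $t$.

iii) The process $G_w(-\,\cdot)$ has the law of $G_w$, and the maximizer is
unique, so its law is symmetric. The bound on the sixth moment follows
from~\eqref{tail}. Let $T\leq T'\leq2T$. Since
$\ln(T'/u)=\ln(T/u)+\ln(T'/T)$, localization and~\eqref{conv} give
\[
\bigl\|F_{T'}[\ln(T'/\cdot)]-F_T[\ln(T/\cdot)]*\cN\bigl(0,\ln(T'/T)\bigr)\bigr\|
\leq Ce^{-cT^2/\ln T}.
\]
In view of~\eqref{tail}, the first four moments of these two laws differ by
$O(e^{-cT})$. So, on passing from $T$ to $T'$, both the fourth cumulant and the
variance minus $\ln T$ change by $O(e^{-cT})$. They therefore converge at this
rate as $T\to\infty$. The law $F_T[\ln(T/\cdot)]$ involves no parameter of the
model, so the limits are absolute constants.
\end{proof}

\section{Discussion}

Corollary~\ref{C1} shows that the convergence in~\eqref{old} is slow. Its
exponent $\mu/(3-2\kappa)$ never exceeds $1/7$, and it tends to zero at both
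ends of the interval $0<\kappa<1/2$. The loss comes from replacing the exact
covariance by that of the fBm. Indeed, $(2-\kappa)(3-2\kappa)\leq6(1-\kappa)$
for $\kappa\leq1/2$, so by Lemma~\ref{L2} the law $F_T[K_n]$, which is also
built from a Gaussian process, approximates $F_n$ within $O(n^{-1/6}\ln^8n)$
for every $\kappa\in(0,1/2]$.

Two effects compete in the second term. For $\kappa<1/3$ the larger one is
local, and it comes from the quadratic term of $\ln(1+ax^\kappa)$ at the foot
of the front. Here $H_1-H=\kappa/2<1/4$, so the laws of $W^H$ and
$W^H+\sqrt t\,W^{H_1}$ are mutually singular even on a bounded
interval~\cite{vZ07}. This is why $Q$ cannot be obtained by differentiating a
density on the path space.

For $1/3<\kappa<1/2$ the larger effect comes from the whole front,
and~\eqref{mom} becomes
\[
\Ex\bigl(\hat\vartheta_n-\hat\vartheta\bigr)^2=\varphi_n^2\,\Ex\eta_0^2
+\frac{a^2\kappa^2\hat\lambda\,I}{n\hat J^2}+O(n^{-1-\gamma}).
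\]
The number $a^2\kappa^2\hat\lambda I$ is the Hadamard finite part of
$\int_0^\delta k^2(x)\lambda_*(\hat\vartheta+x)\,\dd x$, the (infinite)
variance of the score. So Huber's sandwich formula survives in the cusp model
as the second term of the risk. In the model~\eqref{level} the second term is
negative for all $\kappa<1/2$, and the limit law overstates the mean square
deviation from $\hat\vartheta$ for large $n$.

At $\kappa=1/2$ this mean square deviation is of order $\ln n/n$, whereas
without misspecification the risk is of order $1/(n\ln n)$ (see~\cite{IH81} and
the discussion in~\cite{CDK22}). Misspecification thus costs a factor $\ln^2n$
at the boundary between the singular and the regular cases.

Some questions remain. For a general real intensity and $1/3<\kappa<1/2$ we do
not exclude $I=0$, and in that case~\eqref{main} gives only an upper bound on
the rate. We have no closed form for $C_*$, or for $Q$ when $\kappa<1/3$.
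Finally, the constants depend on the model, so the theorem does not cover a
contamination $h$ or an order $\kappa$ that varies with $n$.

\end{document}
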